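# A SHORT PROOF OF CONVERGENCE IN THE MEAN FOR STOCHASTIC APPROXIMATION WITH LONG RANGE DEPENDENT AND HEAVY TAILED NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Anantharam and Borkar studied stochastic approximation driven by martingale, fractional Brownian and symmetric $\alpha$-stable noise, $1<\alpha<2$. For a Lipschitz drift with a globally asymptotically stable equilibrium and stepsizes of order $n^{-\kappa}$, $\frac12<\kappa\le1$, they showed that iterates bounded in $L^\xi$, $1<\xi<\alpha$, converge in $L^{\xi'}$ for $1<\xi'<\xi$. We give an elementary proof of this theorem. It consists of a first order expansion of a bounded Liapunov function along the iterates whose indices are perfect squares. No maximal inequality, martingale inequality or comparison with trajectories of a differential equation is needed.

Key words: stochastic approximation, long range dependence, heavy tailed noise, bounded Liapunov function, convergence in the mean

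## 1 Introduction

The subject of this note is the $\mathcal R^d$-valued recursion of Anantharam and Borkar [1],

$$x_{n+1}=x_n+a(n)\big[h(x_n)+M_{n+1}+R(n)B_{n+1}+D(n)S_{n+1}+\zeta_{n+1}\big].\tag{1}$$

With $\mathcal F_n:=\sigma(x_i,B_i,M_i,S_i,\zeta_i,\ i\le n)$, their hypotheses are as follows.

- The map $h:\mathcal R^d\to\mathcal R^d$ is Lipschitz.
- The $B_n$ are the unit time increments of a $d$-dimensional fractional Brownian motion with Hurst parameter $\nu\in(0,1)$. In particular, for a constant $\sigma^2$,
$$E[B_iB_j^T]=\sigma^2\rho(i-j)I,\qquad \rho(\ell):=\tfrac12\big(|\ell+1|^{2\nu}+|\ell-1|^{2\nu}-2|\ell|^{2\nu}\big).\tag{2}$$
- The $S_n$ are the unit time increments of a symmetric $\alpha$-stable process, $1<\alpha<2$, with $S_{n+1}$ independent of $\mathcal F_n$.¹
- The $d\times d$ matrices $R(n)$ and $D(n)$ are bounded by a constant. Each $R(n)$ is deterministic and each $D(n)$ is $\mathcal F_n$-measurable.
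- The errors $\zeta_n$ are a.s. bounded by a constant $K_0$ and tend to zero a.s.
- The martingale noise obeys $E[M_{n+1}|\mathcal F_n]=0$ and
$$E[\|M_{n+1}\|^2|\mathcal F_n]\le K_1(1+\|x_n\|^2).\tag{3}$$
- The stepsizes are positive and non-increasing, with $a(n)=\Theta(n^{-\kappa})$ for some $\kappa\in(\frac12,1]$.

The o.d.e. $\dot x=h(x)$ is assumed to have a globally asymptotically stable equilibrium $x^*$, with a continuously differentiable Liapunov function $V:\mathcal R^d\to[0,\infty)$ such that

$$\lim_{\|x\|\uparrow\infty}V(x)=\infty,\qquad \langle\nabla V(x),h(x)\rangle<0\quad\text{for }x\ne x^*.\tag{4}$$

We prove the main result of [1]:

**Theorem 1** Under the above hypotheses, assume that

$$(\dagger)\qquad K_2:=\sup_nE[\|x_n\|^\xi]<\infty\quad\text{for some }\xi\in[1,\alpha).$$

Then $E[\|x_n-x^*\|^{\xi'}]\to0$ whenever $1<\xi'<\xi$.

The original proof uses the Gronwall inequality to compare the interpolated iterates with o.d.e. trajectories, uniformly over time windows of fixed length. Each noise term then needs a maximal inequality: Fernique's for the fractional Brownian part, Joulin's for the stable part, and a martingale inequality for the $M_n$. We know of no other proof written for the theorem in this generality. Two recent works obtain other conclusions under stronger conditions on the drift:

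1. Chandak, Yadav, Özgür and Bambos [2] use noise averaging to obtain rates of convergence. They take $-h$ strongly monotone and stepsizes of order $1/n$, and treat the two kinds of noise separately.
2. Nguyen, Nguyen, Nguyen and Maguluri [5] prove a.s. convergence by a Liapunov drift argument, for martingale noise with a finite $p$th moment and $\sum_na(n)^p<\infty$. Their Liapunov function must grow quadratically and decay exponentially along the o.d.e. Long range dependence is not covered.

Our proof looks at (1) only at the times $n=k^2$. The block from $k^2$ to $(k+1)^2$ contains $2k+1$ steps, so the fractional Brownian noise averages out over it. Its total stepsize is of order $k^{1-2\kappa}$ and tends to zero, so a first order Taylor expansion is accurate across the whole block. We apply this expansion to a Liapunov function with bounded gradient and take expectations. The martingale and stable terms have conditional mean zero and drop out of the linear term. The remainder requires only a bounded $\xi$th moment. What is left is a scalar recursion.

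The individual devices are classical. Uniform integrability, test functions and block averages of conditional means are the basis of the weak convergence method of Kushner and Yin [4, Chapter 8]. That is the closest earlier technique, and Lemma 3 below verifies an averaging condition of their type. Their method goes on to prove tightness in path space and to identify the limit process, and both steps are avoided here. Sampling at the squares comes from Rajchman's proof of the strong law of large numbers (see [3, Section 5.1]). Reparametrizing a Liapunov function is standard in stability theory. The contribution of this note is to combine these into a short direct proof.

Section 2 constructs the bounded Liapunov function and the sampled recursion. Section 3 gives two moment estimates, and section 4 proves Theorem 1. Section 5 comments on the hypotheses. The other results of [1], such as the sufficient condition for (†), are not revisited.

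We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_p:=E[\|X\|^p]^{1/p}$. The letter $C$ stands for finite constants that do not depend on the time indices. Since Theorem 1 is vacuous for $\xi=1$, we assume (†) with $1<\xi<\alpha$ from now on.

¹ This independence is implicit in [1], where the sums $\sum_i a(i)D(i)S_{i+1}$ are estimated as stable stochastic integrals. We use only its consequence $E[S_{n+1}|\mathcal F_n]=0$. Section 5 shows that the theorem fails if the condition is simply omitted.

## 2 Preliminaries

We first flatten $V$ at infinity.

**Lemma 1** There is a continuously differentiable $f:\mathcal R^d\to[0,1]$ such that:

(i) $\|\nabla f\|\le1$ and $\nabla f$ is uniformly continuous;

(ii) $f(x^*)=0$, and $\inf\{f(x):\|x-x^*\|\ge\delta\}>0$ for every $\delta>0$;

(iii) the continuous function $g:=-\langle\nabla f,h\rangle$ is zero at $x^*$ and positive elsewhere.

**Proof** By (4), $V$ attains its minimum, and $\nabla V\neq0$ away from $x^*$. So $x^*$ is the only minimizer. Subtracting a constant, we may take $V(x^*)=0$. The function $G(t):=\max\{\|\nabla V(x)\|:V(x)\le t\}$, $t\ge0$, is finite and non-decreasing. Put

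$$\psi(s):=\int_s^\infty\frac{e^{-t}}{1+G(t)}\,dt,\qquad f(x):=\int_0^{V(x)}\psi(s)\,ds.$$

Then $\psi$ is continuous and $0<\psi(s)\le e^{-s}/(1+G(s))$. Hence $0\le f\le1$, and $\nabla f=\psi(V)\nabla V$ satisfies $\|\nabla f\|\le e^{-V}$. Thus $\nabla f$ is continuous, bounded by $1$ and vanishes at infinity, which gives (i). Claims (ii) and (iii) follow from (4), the uniqueness of the minimizer, and $\psi>0$. □

Next we group the steps. Write (1) as $x_{i+1}=x_i+a(i)v_i$, where $v_i$ is the expression in square brackets. For $k\ge1$, let $I_k:=\{k^2,\dots,(k+1)^2-1\}$ and

$$y_k:=x_{k^2},\qquad \tau_k:=\sum_{i\in I_k}a(i),\qquad p_i:=\frac{a(i)}{\tau_k}\ \ (i\in I_k),\qquad Z_k:=\sum_{i\in I_k}p_iv_i.$$

The weights $p_i$ sum to one over each block, and

$$y_{k+1}=y_k+\tau_kZ_k.\tag{5}$$

The block $I_k$ has $2k+1$ elements, and $a(i)=\Theta(k^{-2\kappa})$ uniformly over $i\in I_k$. So $\tau_k=\Theta(k^{1-2\kappa})$. As $\frac12<\kappa\le1$,

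$$\tau_k\to0,\qquad\sum_k\tau_k=\infty,\qquad\max_{i\in I_k}p_i\le\frac Ck.\tag{6}$$

## 3 Moment estimates

**Lemma 2** For all $k\geq1$ and $i\in I_k$, we have $\|Z_k\|_\xi\le C$ and $\|x_i-y_k\|_\xi\le C\tau_k$.

**Proof** By the triangle inequality it is enough to show that $\sup_i\|v_i\|_\xi<\infty$. The term $h(x_i)$ is bounded in $L^\xi$ by (†) and the linear growth of $h$. Since $\xi<2$, the conditional Jensen inequality and (3) give

$$E[\|M_{i+1}\|^\xi]\le K_1^{\xi/2}E\big[(1+\|x_i\|^2)^{\xi/2}\big]\le K_1^{\xi/2}(1+K_2).$$

The $B_i$ share one Gaussian law. The $S_i$ share one $\alpha$-stable law, whose moments of order less than $\alpha$ are finite (apply [6, Property 1.2.16] to each coordinate). Finally, $R(i)$, $D(i)$ and $\zeta_i$ are bounded. □

**Lemma 3** $E[Z_k|\mathcal F_{k^2}]-h(y_k)\to0$ in $L^1$.

**Proof** For $i\in I_k$, the terms $M_{i+1}$ and $D(i)S_{i+1}$ are integrable and have mean zero given $\mathcal F_i$, hence also given $\mathcal F_{k^2}$. The quantity in the lemma is therefore the conditional expectation, given $\mathcal F_{k^2}$, of

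$$\sum_{i\in I_k}p_i\big(h(x_i)-h(y_k)\big)+\sum_{i\in I_k}p_i\zeta_{i+1}+\sum_{i\in I_k}p_iR(i)B_{i+1}.$$

Conditioning does not increase the $L^1$ norm, so it suffices to show that each sum tends to zero in $L^1$.

The first has norm at most $C\tau_k$, by Lemma 2 and the Lipschitz property. The second has norm at most $\max_{i\in I_k}E[\|\zeta_{i+1}\|]$, which tends to zero by bounded convergence. For the third, (2) and (6) give

$$E\Big[\Big\|\sum_{i\in I_k}p_iR(i)B_{i+1}\Big\|^2\Big]\le C\sum_{i,j\in I_k}p_ip_j|\rho(i-j)|\le\frac Ck\sum_{\ell=0}^{2k}|\rho(\ell)|.\tag{7}$$

For $\ell\ge2$, Taylor's theorem gives $\rho(\ell)=\nu(2\nu-1)t^{2\nu-2}$ for some $t\in[\ell-1,\ell+1]$. Thus $\rho(\ell)\to0$, and the Cesàro average in (7) tends to zero as well. □

## 4 Main result

**Proof of Theorem 1:** Let $f$ and $g$ be as in Lemma 1, and set $u_k:=E[f(y_k)]$.

*Step 1: the drift of $u_k$.* Let $\omega(r):=\sup\{\|\nabla f(x)-\nabla f(y)\|:\|x-y\|\le r\}$. By Lemma 1(i), $\omega\le2$ and $\omega(r)\to0$ as $r\downarrow0$. By (5) and the mean value theorem,

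$$\big|f(y_{k+1})-f(y_k)-\tau_k\langle\nabla f(y_k),Z_k\rangle\big|\le\tau_k\|Z_k\|\,\omega(\tau_k\|Z_k\|).$$

Lemma 2 and (6) show that $\tau_kZ_k\to0$ in probability. With $q:=\xi/(\xi-1)$, Hölder's inequality and bounded convergence give

$$E\big[\|Z_k\|\,\omega(\tau_k\|Z_k\|)\big]\le\|Z_k\|_\xi\,\big\|\omega(\tau_k\|Z_k\|)\big\|_q\to0.$$

Since $\nabla f(y_k)$ is bounded and $\mathcal F_{k^2}$-measurable, Lemma 3 gives $E[\langle\nabla f(y_k),Z_k\rangle]=-E[g(y_k)]+o(1)$. Hence

$$u_{k+1}=u_k-\tau_kE[g(y_k)]+o(\tau_k).\tag{8}$$

*Step 2: $u_k\to0$.* Fix $\epsilon>0$. By (†) there is an $r$ with $P(\|y_k\|>r)\le\epsilon$ for all $k$. The compact set $\{x:\|x\|\le r,\ f(x)\ge\epsilon\}$ does not contain $x^*$, so $g\ge c$ on it for some $c>0$. As $f\le1$ and $g\ge0$, it follows that

$$f(x)\le\epsilon+\frac{g(x)}c+I\{\|x\|>r\}\qquad\text{for all }x.$$

Taking expectations at $x=y_k$ gives $E[g(y_k)]\ge c(u_k-2\epsilon)$. For all large $k$, the error term in (8) is at most $c\epsilon\tau_k$, and $c\tau_k<1$. For such $k$,

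$$u_{k+1}-3\epsilon\le(1-c\tau_k)(u_k-3\epsilon).$$

Iterating and using $\sum_k\tau_k=\infty$, we get $\limsup_ku_k\le3\epsilon$. Thus $u_k\to0$.

*Step 3: conclusion.* By Lemma 1(ii) and Markov's inequality, $y_k\to x^*$ in probability. For $n\in I_k$, Lemma 2 gives $\|x_n-y_k\|_\xi\le C\tau_k\to0$, so $x_n\to x^*$ in probability too. For $\xi'<\xi$, the variables $\|x_n-x^*\|^{\xi'}$ are bounded in $L^{\xi/\xi'}$ by (†), hence uniformly integrable. Their expectations therefore tend to zero. □

## 5 Miscellaneous remarks

1. *General stepsizes:* The proof extends to any deterministic $a(n)>0$ with $a(n)\to0$ and $\sum_na(n)=\infty$, the other hypotheses and (†) being retained. Put $b(n):=\sup_{i\ge n}a(i)$. Replace the squares by $n_1:=1$ and
$$n_{k+1}:=\min\Big\{m>n_k:\sum_{i=n_k}^{m-1}a(i)\ge\sqrt{b(n_k)}\Big\}.$$
Then $\tau_k\le\sqrt{b(n_k)}+b(n_k)\to0$, $\sum_k\tau_k=\infty$, and $p_i\le\sqrt{b(n_k)}$ on the $k$th block. For every $N$, the double sum in (7) is at most
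$$(2N+1)\sqrt{b(n_k)}+\sup_{\ell>N}|\rho(\ell)|,$$
so it still tends to zero. Nothing else changes.

2. *General noise laws:* The Gaussian and stable laws entered only through moments. Under (†) with $1<\xi\le2$, the same proof allows $M_{n+1}+D(n)S_{n+1}$ to be any martingale difference sequence bounded in $L^\xi$. It also allows $R(n)B_{n+1}$ to be any adapted sequence $W_{n+1}$ that is bounded in $L^2$ and satisfies
$$\sup_{|i-j|\ge N}\big|E[\langle W_i,W_j\rangle]\big|\to0\quad\text{as }N\uparrow\infty.$$
This includes uniformly bounded random matrices $R(n)$ that are jointly independent of the fractional Brownian motion.

3. *The stable noise and the past:* Some condition like the one in footnote 1 is indispensable. Take $d=1$, $h(x)=-x$, $a(n)=1/(n+1)$, $x_0=0$ and $M_n=R(n)=0$. Let $\zeta_n:=\operatorname{sgn}(S_{n+1})/(n+1)$ and $D(n):=\operatorname{sgn}(\zeta_n)$. Then
$$x_n=\frac1n\sum_{i=1}^n(|S_i|+\zeta_i).$$
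All the other hypotheses hold, including (†). Yet $x_n\to E[|S_1|]>0$ a.s., whereas $x^*=0$.
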